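# SHARP AVERAGING TIMES FOR MARKOVIAN STOCHASTIC ALGORITHMS WITH RAPIDLY DECREASING ERGODICITY RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unprojected stochastic algorithms in which each update averages $k_n$ steps of a Markov chain whose mixing time $\tau$ is unbounded in the parameter. We work in Younes' framework: uniform ergodicity at each fixed parameter, Lipschitz kernels and invariant laws, a Lyapunov function of quadratic growth, and a restriction on the decreases of $k_n$. For bounded updates, at most exponential mixing times, gains $an^{-b}$ with $1/2<b\le1$ and an exponential lower bound on $k_n$, we give a necessary and sufficient condition for almost sure convergence in all models of the class. For decreasing gains with $\sum\gamma_n=\infty$ and $\sum\gamma_n^p<\infty$, $1<p\le2$, we show that it suffices to take $k_n$ of order $\tau^{2-1/p}$ times a power of the Lipschitz constant, and that the exponent $2-1/p$ cannot be lowered. For square-summable gains, Younes' exponent $2$ thus becomes $3/2$, which is optimal even for a chain with two states.

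## 1. Introduction

A stochastic algorithm driven by a Markov chain may diverge although its mean differential equation is globally stable, because the chain slows down as the parameter grows. One remedy is to run the chain for longer between two updates when the parameter is large. This paper determines how much longer.

Let $(P_\theta,\theta\in\mathbb R^d)$ be transition probabilities on a measurable space $\Omega$, with invariant laws $\pi_\theta$. Let $f_\theta=f(\theta,\cdot)$ map $\Omega$ to $\mathbb R^d$. One looks for a zero of $h(\theta)=\pi_\theta f_\theta$. At time $n$, an integer $k_n\ge1$ is chosen, and a chain $Y^{n+1,0}=X^n,Y^{n+1,1},\dots,Y^{n+1,k_n}$ is run with transition $P_{\theta_n}$. Then

$$\theta_{n+1}=\theta_n+\frac{\gamma_{n+1}}{k_n}\sum_{j=1}^{k_n}f(\theta_n,Y^{n+1,j}),\qquad X^{n+1}=Y^{n+1,k_n}.\tag{1}$$

The initial condition and the gains $\gamma_n>0$ are deterministic. The averaging time $k_n$ is measurable for the $\sigma$-algebra $\mathcal F_n$ generated by the first $n$ blocks. We write $\mathbf E_n=\mathbf E(\cdot\mid\mathcal F_n)$.

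Younes [13] proved two convergence theorems for (1). In the first, $|f|\le D_f$, the mixing time $\tau$ is of order at most $e^{D_\lambda|\theta|}$, $\gamma_n=a/n$ and $k_n\gtrsim e^{a'|\theta_n|}$. Convergence holds if $a$ is small enough or $a'$ is large enough. This extends [12], where $k_n=1$. In the second, the gains are square-summable and $k_n\gtrsim\tau(\theta_n)^2$. In the other direction, an argument of Künsch [13, §6.3] produces divergence when $aD_f(D_\lambda-a')>1$.

Later work has mostly changed the algorithm or the assumptions. Truncations with restarts are used in [1, 8]. Expanding projections are used by Andrieu and Vihola [3], who also quantify the loss of ergodicity. Recurrence is obtained in [2] from a joint drift condition on the parameter and the chain. The stability theorem of [6] assumes a drift condition which does not deteriorate with $\theta$. Fixed and increasing averaging times are studied in [4, 7], on bounded parameter sets and with ergodicity uniform in $\theta$. To our knowledge, the optimal averaging time for (1) has not been determined.

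In the setting of Younes' first theorem, with gains $an^{-b}$ and sufficiently rare decreases of $k_n$, we prove that convergence holds in all models if and only if

$$a'>(2-b)D_\lambda,\qquad\text{or}\qquad b=1\ \text{ and }\ aD_f(2D_\lambda-a')<1 .$$

In the setting of the second, the optimal power of $\tau$ is $2-1/p$ when $\sum\gamma_n^p<\infty$. Section 4 gives the precise statements and compares the hypotheses.

The convergence proof follows the Poisson equation method of Métivier and Priouret [10, 5], as adapted in [13]. The classical estimates of this method lead to the power $\tau^p$. The new ingredient is Lemma 3. It exploits the fact that the last state of a long block is correlated with only a fraction $\tau/k_n$ of the update. Optimality follows from three constructions which, unlike Künsch's, rely on the variation of $P_\theta$ along the trajectory.

Section 2 recalls the motivating example. Sections 3 and 4 contain the hypotheses and the theorems. Convergence is proved in Section 5 and divergence in Section 6. Section 7 collects some remarks.

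## 2. Example

Let $\Omega$ be a finite configuration space, $\pi_\theta(x)\propto e^{-\langle\theta,H(x)\rangle}$, and let $P_\theta$ be a Gibbs sampler. Maximum likelihood estimation from an observation $x_0$ corresponds to $f=H-H(x_0)$ [12, 13]. Then $f$ is bounded, $P_\theta$ and $\pi_\theta$ are Lipschitz in $\theta$, and the mixing time is at most $Ce^{D_\lambda|\theta|}$ for some $D_\lambda$. If the log-likelihood is strictly concave and has a maximizer $\hat\theta$, then $|\theta-\hat\theta|^2$ is a strict Lyapunov function. This model belongs to the class (U) defined below.

## 3. Hypotheses

For probability measures, $\|\pi-\pi'\|=\sup_A|\pi(A)-\pi'(A)|$. For a kernel, $\delta(P)=\sup_{x,y}\|P(x,\cdot)-P(y,\cdot)\|$. For a function, $\Delta W=\sup_{x,y}|W(x)-W(y)|$. We shall use

$$|\pi W-\pi'W|\le\|\pi-\pi'\|\,\Delta W,\qquad \Delta(PW)\le\delta(P)\,\Delta W.$$

All functions and kernels are jointly measurable.

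### 3.1. Basic assumption

Fix $\eta\in\{0,1\}$ and let $s(\theta)=(1+|\theta|)^\eta$.

**Hypothesis (H0).** *For all $\theta$ and $x$, $|f(\theta,x)|\le D_f\,s(\theta)$.*

Fix also $\varrho\in(0,1/2]$, and let $B(\theta)$ be the closed ball with centre $\theta$ and radius $\varrho s(\theta)$.

### 3.2. Hypotheses on the transition probabilities

**Hypothesis (H1).** *There is a locally bounded function $\tau\ge1$ such that $\sum_{j\ge0}\delta(P_{\theta'}^j)\le\tau(\theta)$ for all $\theta'\in B(\theta)$.*

**Hypothesis (H2).** *There is a locally bounded function $\zeta\ge1$ such that, for all $\theta',\theta''\in B(\theta)$ and all $x$, each of*

$$s(\theta)\|P_{\theta'}(x,\cdot)-P_{\theta''}(x,\cdot)\|,\qquad s(\theta)\|\pi_{\theta'}-\pi_{\theta''}\|,\qquad |P_{\theta'}f_{\theta'}(x)-P_{\theta''}f_{\theta''}(x)|$$

*is at most $\zeta(\theta)|\theta'-\theta''|$.*

Both follow from (L1) and (L2) of [13]. In the notation used there, $\tau$ and $\zeta$ are the suprema over $B(\theta)$ of $\zeta_e/(1-\lambda)$ and of $\max(s(\theta)\zeta_P,\zeta_f)$. We write $\tau_n=\tau(\theta_n)$ and $\zeta_n=\zeta(\theta_n)$.

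### 3.3. Stability hypotheses

These are (L4) and (L5) of [13].

**Hypothesis (H3).** *There is a $C^2$ function $\mathcal L$ with bounded Hessian such that $\langle\nabla\mathcal L,h\rangle\le0$ and $1+\mathcal L(\theta)\ge c_L|\theta|^2$ for some $c_L>0$.*

**Hypothesis (H4).** *There is a point $\hat\theta$ such that $\langle\nabla\mathcal L,h\rangle<0$ away from $\hat\theta$, and $\mathcal L$ vanishes at $\hat\theta$ and nowhere else.*

### 3.4. The class (U)

Given $D_f,D_\lambda>0$, a model $(d,\Omega,P_\theta,f)$ is in *class (U)* if it satisfies (H0)–(H4) with $\eta=0$ and, for some $C$,

$$\tau(\theta)\le C(1+|\theta|)^Ce^{D_\lambda|\theta|},\qquad\zeta(\theta)\le C(1+|\theta|)^C .$$

This class contains every model satisfying (U0)–(U2) and (U4)–(U6) of [13].

### 3.5. Hypotheses on the sequence $k_n$

In class (U) we use conditions (U3) b) and c) of [13]. Let $a'\ge0$ and $c_l\ge1$, and let $[\,\cdot\,]$ denote the integer part.

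**Hypothesis (KU).** *We have $k_n\ge[e^{a'|\theta_n|}]$, and $k_{n+1}\ge k_n$ unless $n$ is one of the integers $l_j=[j^{1+c_l}]$, $j\ge0$.*

For general models we use the following condition.

**Hypothesis (K).** *Almost surely,*

$$\sum_n\gamma_{n+1}\min(\tau_n,\tau_{n+1})\left|\frac1{k_{n+1}}-\frac1{k_n}\right|<\infty .$$

Suppose that the gains are nonincreasing and that $k_n\ge\mu\tau_n^q$ for some $\mu>0$ and $q>1$. By Lemma 1 below, (K) then holds as soon as

$$\sum_n\gamma_{n+1}\big(k_{n+1}^{-\alpha}-k_n^{-\alpha}\big)^+<\infty\quad\text{a.s.},\qquad\alpha=1-1/q.\tag{2}$$

This is automatic when $k_n$ is nondecreasing. For $q=2$, it follows from (L3) b) of [13].

## 4. Convergence theorems

**Theorem 1.** *Fix $D_f,D_\lambda,a>0$, $a'\ge0$, $c_l\ge1$ and $1/2<b\le1$. Let $\gamma_n=an^{-b}$. The following statements are equivalent.*

*(i) For every model of class (U), every initial condition and every sequence $(k_n)$ satisfying (KU), $\theta_n$ converges to $\hat\theta$ almost surely.*

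*(ii) Either $a'>(2-b)D_\lambda$, or $b=1$ and $aD_f(2D_\lambda-a')<1$.*

*If (ii) holds and (H4) is dropped, $(\theta_n)$ is still almost surely bounded.*

*If (ii) fails, then $|\theta_n|\to\infty$ with positive probability for some model and some nondecreasing $(k_n)$ satisfying (KU). This model has $d\le3$ and $\Omega$ countable, and it satisfies (U0)–(U2) and (U4)–(U6) of [13].*

**Theorem 2.** *Let $1<p\le2$.*

*1) Assume (H0)–(H3) and (K). Assume that $(\gamma_n)$ is nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^p<\infty$, and that for some $\mu>0$*

$$k_n\ge\mu\,\zeta_n^{\,p-1}\,\tau_n^{\,2-1/p}.\tag{3}$$

*Then $(\theta_n)$ is almost surely bounded. Under (H4), it converges almost surely to $\hat\theta$.*

*2) Let $q<2-1/p$. There are a model satisfying (H0)–(H4) with $\eta=0$ and $\zeta$ constant, gains as in 1), and a nondecreasing sequence $k_n\ge\mu\tau_n^q$ (for some $\mu>0$) satisfying (K), such that $|\theta_n|\to\infty$ with positive probability. For $p=2$, one can take $\Omega=\{-1,1\}$ and all $P_\theta$ symmetric.*

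For $p=2$, condition (3) reads $k_n\gtrsim\zeta_n\tau_n^{3/2}$. Condition (14) of [13] reads $k_n\gtrsim\zeta_n\tau_n^2$, up to the way local suprema are taken. Two differences in the hypotheses should be noted. When $\eta=1$, our $\zeta$ contains a factor $1+|\theta|$ which is absent from [13]; it is absorbed by the saving $\tau^{1/2}$ as soon as $\tau\gtrsim(1+|\theta|)^2$. Also, to use the smaller averaging times, one checks (2) with $\alpha=1/3$ instead of $1/2$.

The convergence statements come from a single pathwise criterion. Put

$$c_n=\frac{\gamma_{n+1}}{k_n},\qquad w_n=c_n\tau_n,\qquad e_n=w_n\min\Big\{1,\ \gamma_{n+1}\zeta_n\Big(1+\tau_n\min\big(1,\tau_n/k_n\big)\Big)\Big\}.$$

**Proposition 1.** *Assume (H0)–(H3), $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Almost surely on the event*

$$\sum_ne_n<\infty,\qquad\sum_n\min(\tau_n,\tau_{n+1})\,|c_{n+1}-c_n|<\infty,\tag{4}$$

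*the sequence $(\theta_n)$ is bounded and, under (H4), converges to $\hat\theta$.*

## 5. Proof of convergence

### 5.1. Preamble

The letter $C$ denotes a deterministic constant which may change from line to line. In the proof of Proposition 1 we consider only $n\ge n_1$, where $n_1$ is such that $\gamma_{n+1}D_f\le\varrho$ for these $n$. Thus $\theta_{n+1}\in B(\theta_n)$.

Let $V=\log(2+\mathcal L)\ge0$. By (H3), $|\nabla\mathcal L|\le C(1+|\theta|)$ and $2+\mathcal L\ge(1+|\theta|)^2/C$. Hence

$$|\nabla V|\le C/s(\theta),\qquad|\nabla^2V|\le C/s(\theta)^2\qquad\text{on }B(\theta).\tag{5}$$

Define $\xi_{n+1}$ by $\theta_{n+1}=\theta_n+\gamma_{n+1}(h(\theta_n)+\xi_{n+1})$. Taylor's formula gives

$$V(\theta_{n+1})=V(\theta_n)+\gamma_{n+1}\langle\nabla V(\theta_n),h(\theta_n)\rangle+\gamma_{n+1}\langle\nabla V(\theta_n),\xi_{n+1}\rangle+O(\gamma_{n+1}^2).\tag{6}$$

### 5.2. Variation of $k_n$

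The following is a variant of Lemma 2 of [13].

**Lemma 1.** *Let $0<\alpha<1$. Let $(G_n)$ be nondecreasing and such that $g_n=\gamma_{n+1}G_{n+1}$ is nonincreasing. Suppose that $\tau_n\le G_nk_n^{1-\alpha}$ and $\sum g_n(k_{n+1}^{-\alpha}-k_n^{-\alpha})^+<\infty$ almost surely. Then (K) holds.*

*Proof.* For $k\le k'$, concavity of $t\mapsto t^\alpha$ gives $k^{1-\alpha}(1/k-1/k')\le(k^{-\alpha}-k'^{-\alpha})/\alpha$. The general term of (K) is therefore at most $g_n|d_n|/\alpha$, where $d_n=k_{n+1}^{-\alpha}-k_n^{-\alpha}$. Now $|d_n|=2d_n^+-d_n$. The partial sums of $\sum g_nd_n$ are bounded, by Abel summation, since $0<k_n^{-\alpha}\le1$. □

### 5.3. Solution of the Poisson equation

Set

$$u_\theta=\sum_{j\ge1}\big(P_\theta^jf_\theta-h(\theta)\big),\qquad\phi_\theta=\langle\nabla V(\theta),u_\theta\rangle .$$

Then $u_\theta-P_\theta u_\theta=P_\theta f_\theta-h(\theta)$ and $\pi_\theta u_\theta=0$.

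**Lemma 2.** *For $\theta',\theta''\in B(\theta)$,*

$$\|\phi_{\theta'}\|_\infty\le C\tau(\theta),\qquad\|\phi_{\theta'}-\phi_{\theta''}\|_\infty\le C\zeta(\theta)\tau(\theta)^2\,\frac{|\theta'-\theta''|}{s(\theta)}.$$

*Proof.* Write $\tau,\zeta,s$ for the values at $\theta$, and use primes for objects at $\theta'$ and $\theta''$. By (H0) and (H1), $\|u'\|_\infty\le Cs\tau$.

The function $W=u'-u''$ satisfies

$$W-P'W=(P'f'-P''f'')+(P'-P'')u''+\text{constant}.$$

By (H2), $\Delta(W-P'W)\le C\zeta\tau|\theta'-\theta''|$. Since $\Delta(P'^jW)\to0$, (H1) gives $\Delta W\le\tau\,\Delta(W-P'W)$. Moreover,

$$|\pi'W|=|(\pi''-\pi')u''|\le C\zeta\tau|\theta'-\theta''|.$$

Thus $\|W\|_\infty\le C\zeta\tau^2|\theta'-\theta''|$, and (5) completes the proof. □

### 5.4. The estimate over one block

**Lemma 3.** *We have $c_n\big|\mathbf E_n[\phi_{\theta_{n+1}}(X^{n+1})-\phi_{\theta_n}(X^{n+1})]\big|\le Ce_n$.*

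*Proof.* Condition on $\mathcal F_n$ and write $\theta,P,k,\gamma,\tau,\zeta,Y^j$ for $\theta_n,P_{\theta_n},k_n,\gamma_{n+1},\tau_n,\zeta_n,Y^{n+1,j}$. Introduce the partial updates

$$\theta^{(j)}=\theta+\frac\gamma k\sum_{i=1}^jf(\theta,Y^i)\in B(\theta),\qquad0\le j\le k,$$

and let $\Psi_j=\phi_{\theta^{(j)}}-\phi_{\theta^{(j-1)}}$. By Lemma 2, $\|\Psi_j\|_\infty\le C\zeta\tau^2\gamma/k$.

The function $\Psi_j$ is determined by $Y^1,\dots,Y^j$. The Markov property therefore gives

$$\mathbf E_n\big[\phi_{\theta^{(k)}}(Y^k)-\phi_{\theta^{(0)}}(Y^k)\big]=\sum_{j=1}^k\mathbf E_n\big[(P^{k-j}\Psi_j)(Y^j)\big].\tag{7}$$

Replace each $(P^{k-j}\Psi_j)(Y^j)$ by $\pi_\theta\Psi_j$. The total error is at most

$$\frac{C\zeta\tau^2\gamma}{k}\sum_{j=1}^k\delta(P^{k-j})\le C\zeta\tau^2\gamma\min(1,\tau/k).$$

The new terms telescope. Since $\pi_{\theta'}\phi_{\theta'}=0$ for every $\theta'$,

$$\Big|\sum_{j=1}^k\pi_\theta\Psi_j\Big|=\big|(\pi_\theta-\pi_{\theta^{(k)}})\phi_{\theta^{(k)}}\big|\le C\zeta\gamma\tau .$$

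Finally, the left side of (7) is also at most $C\tau$ in absolute value. Taking the smaller of the two bounds and multiplying by $c_n$ gives the result. □

### 5.5. Convergence of the noise term

Let $\Phi_n=\phi_{\theta_n}(X^n)$ and

$$Z_{n+1}=\gamma_{n+1}\langle\nabla V(\theta_n),\xi_{n+1}\rangle+c_n(\Phi_{n+1}-\Phi_n).$$

By the definition of $u_\theta$,

$$\gamma_{n+1}\mathbf E_n\langle\nabla V(\theta_n),\xi_{n+1}\rangle=c_n\,\mathbf E_n\big[\phi_{\theta_n}(X^n)-\phi_{\theta_n}(X^{n+1})\big].$$

Lemma 3 then gives $|\mathbf E_nZ_{n+1}|\le Ce_n$, and Lemma 2 gives $|Z_{n+1}|\le C(\gamma_{n+1}+w_n)$. Each $Z_{n+1}$ is a bounded random variable, because $\theta_n$ is bounded for fixed $n$ and $\tau$ is locally bounded.

Since $1+\tau_n\min(1,\tau_n/k_n)\ge\tau_n/k_n$, we have $e_n\ge\min(w_n,w_n^2)$. Hence $\sum w_n^2<\infty$ on the event (4). A square-integrable martingale converges almost surely on the event where its conditional variances are summable [9, Theorem 2.17]. Therefore $\sum Z_{n+1}$ converges almost surely on (4).

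Next,

$$\sum_{n=n_1}^Mc_n(\Phi_{n+1}-\Phi_n)=c_M\Phi_{M+1}-c_{n_1}\Phi_{n_1}-\sum_{n=n_1}^{M-1}(c_{n+1}-c_n)\Phi_{n+1}.$$

As $\theta_{n+1}\in B(\theta_n)\cap B(\theta_{n+1})$, we have $|\Phi_{n+1}|\le C\min(\tau_n,\tau_{n+1})$. On (4), the last series converges absolutely and $|c_M\Phi_{M+1}|\le Cw_M\to0$.

It follows that $\sum\gamma_{n+1}\langle\nabla V(\theta_n),\xi_{n+1}\rangle$ converges almost surely on (4).

### 5.6. End of the proof

*Proof of Proposition 1.* Sum (6). The noise and remainder series converge, the drift terms are nonpositive, and $V\ge0$. So the drift series converges, and so does $V(\theta_n)$. By (H3), $(\theta_n)$ is bounded.

Since $\sum\gamma_n=\infty$, the quantity $\langle\nabla V,h\rangle(\theta_n)$ tends to $0$ along a subsequence. The function $h=\pi_\theta P_\theta f_\theta$ is continuous by (H2). Under (H4), $\hat\theta$ is thus a limit point of $(\theta_n)$. Hence $\mathcal L(\theta_n)\to0$, and $\hat\theta$ is the only limit point. □

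We shall check the second condition in (4) by means of (K) and the inequality, valid for nonincreasing gains,

$$|c_{n+1}-c_n|\le\frac{\gamma_{n+1}-\gamma_{n+2}}{k_{n+1}}+\gamma_{n+1}\left|\frac1{k_{n+1}}-\frac1{k_n}\right|.\tag{8}$$

*Proof of Theorem 2, part 1).* Since $\min(1,t)\le t^{p-1}$ and $(1+t)^{p-1}\le1+t^{p-1}$,

$$e_n\le\gamma_{n+1}^p\,\zeta_n^{p-1}\left(\frac{\tau_n}{k_n}+\frac{\tau_n^{2p-1}}{k_n^p}\right)\le C\gamma_{n+1}^p$$

by (3). Also $\tau_n/k_n\le1/\mu$. Thus (8) and (K) show that (4) holds almost surely. □

*Proof that (ii) implies (i) in Theorem 1.* Suppose first that $a'>(2-b)D_\lambda$. Choose $p\in(1/b,2]$ with $a'>(2-1/p)D_\lambda$. Then $\sum\gamma_n^p<\infty$ and (3) holds. Condition (2) holds because $\sum_j\gamma_{l_j+1}\le C\sum_{j\ge1}j^{-2b}<\infty$. Theorem 2 applies.

There remains the case $b=1$, $a'\le D_\lambda$ and $A(2D_\lambda-a')<1$, where $A=aD_f$. Here $|\theta_n|\le A\log n+C$, so that

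$$e_n\le2\gamma_{n+1}^2\zeta_n\tau_n^2/k_n\le C(\log n)^Cn^{-2+A(2D_\lambda-a')},$$

which is summable. Since $A(D_\lambda-a')<1/2$, we can choose $\alpha\in(0,1)$ and $\kappa$ with

$$A\big(D_\lambda-(1-\alpha)a'\big)<\kappa<1/2.$$

Then $\tau_n\le Cn^\kappa k_n^{1-\alpha}$ for $n\ge1$. Lemma 1 applies with $G_n=C\max(n,1)^\kappa$, because $\sum_j(l_j+1)^{\kappa-1}<\infty$. So (K) holds. Moreover $(\gamma_{n+1}-\gamma_{n+2})\tau_{n+1}/k_{n+1}=O(n^{\kappa-2})$. By (8), the event (4) has probability one.

In both cases, boundedness was obtained without (H4). □

## 6. Proof of divergence

### 6.1. Preliminaries

We fix three smooth functions:

- $\chi$, with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\psi_0$, with values in $[0,1]$ and compact support in $(0,1)$, equal to $1$ on $[1/4,3/4]$;
- $\psi_1$, with values in $[-1,1]$ and compact support, such that $\psi_1(t)=t$ for $|t|\le1/2$.

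In each model below, $P_\theta$, $\pi_\theta$ and $f_\theta$ are differentiable in $\theta$, with polynomially bounded derivatives (in total variation for the first two). Moreover,

$$\delta(P_\theta^J)\le1-1/C\qquad\text{for some }J\le Ce^{D|\theta|}.\tag{9}$$

By submultiplicativity, $\delta(P_\theta^n)\le C\lambda_\theta^n$ with $1-\lambda_\theta\ge e^{-D|\theta|}/C$. When $D\le D_\lambda$, this gives (U1), (U2) and (U6) of [13], as well as (H1) and (H2) with $\tau(\theta)=Ce^{D|\theta|}$.

We start the algorithm at a large time $n_0$, from a chosen point $(\theta^*,x^*)$. The constants in the estimates along trajectories do not depend on $n_0$. For Theorem 2, a late start only shifts the gains.

For Theorem 1, it is harmless for the following reason. Add states $\partial_0,\dots,\partial_M$, with $M=n_0k_{n_0}$, on which $f=0$. Let $\partial_i$ lead to $\partial_{i+1}$ for $i<M$, and put $P_\theta(\partial_M,\cdot)=P_\theta(x^*,\cdot)$. This leaves $\pi_\theta$ and the derivative bounds unchanged, and adds at most $M+1$ to $J$ in (9). Start at time $0$ from $(\theta^*,\partial_0)$, with $k_n=k_{n_0}$ for $n\le n_0$. From time $n_0$ on, the process behaves as the original one started from $(\theta^*,x^*)$.

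### 6.2. The case $b=1$

It is well known that switching between ergodic kernels can destroy ergodicity; see for instance [11]. We arrange for the motion of $\theta_n$ to perform the switching.

Suppose that $a'\le D_\lambda$ and $A(2D_\lambda-a')\ge1$, with $A=aD_f$. Put

$$D=\max\big(a',\tfrac12(a'+1/A)\big)\le D_\lambda,\qquad\kappa=A(D-a')\in[0,\tfrac12].$$

Then $2\kappa+Aa'\ge1$. Let $\bar\theta_n=A\sum_{i=1}^n1/i$ and $\bar k_n=\lceil e^{a'\bar\theta_n}\rceil\asymp n^{Aa'}$.

Divide time into phases $[n_j,n_{j+1})$, $j\ge0$, where $n_{j+1}=n_j+3t_j$ and $t_j=\lceil n_j^\kappa\rceil$. Let $L_j=\bar\theta_{n_{j+1}}-\bar\theta_{n_j}\asymp n_j^{\kappa-1}$. For $i\in\{0,1\}$, set

$$p_i(\theta)=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}L_j(\log n_j)^2\,\psi_0\Big(\frac{\theta-\bar\theta_{n_j}}{L_j}\Big).$$

For large $n_0$ we have $0\le p_i\le1$, $p_0p_1\equiv0$ and $|p_i'(\theta)|\le C(1+|\theta|)^2$.

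Take $d=1$, $\Omega=\{*\}\cup\mathbb N^2$ and $T(\theta)=T_0\cosh(D\theta)$, with $T_0\ge1$ to be chosen. The state $*$ is absorbing. From $(x_0,x_1)$, the chain goes to $*$ with probability $\chi(\max(x_0,x_1)/T(\theta))$. Otherwise each counter $x_i$, independently, is reset to $0$ with probability $p_i(\theta)$, and is increased by one if it is not reset.

At fixed $\theta$, one of the counters is never reset. So absorption occurs within $2T(\theta)+2$ steps, which gives (9), and $\pi_\theta$ is the point mass at $*$. The derivative of the absorption probability is bounded, since $|T'|\le DT$.

Let $f=D_f$ on $\mathbb N^2$ and $f(\theta,*)=-D_f\tanh\theta$. Then (H3) and (H4) hold with $\mathcal L=\theta^2$.

Start from $(\bar\theta_{n_0},(0,0))$ and take $k_n=\max_{n_0\le i\le n}\lceil e^{a'|\theta_i|}\rceil$. Until absorption, $\theta_n=\bar\theta_n$ and $k_n=\bar k_n$.

Draw the resets in advance along this deterministic trajectory. For large $n_0$, the bump $\psi_0$ of phase $j$ equals $1$ throughout the middle third of that phase. Hence the probability that counter $j\bmod2$ is not reset during phase $j$ is at most

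$$\exp\big(-t_j\bar k_{n_j}L_j\log^2n_j\big)\le\exp\big(-n_j^{2\kappa+Aa'-1}\log^2n_j/C\big)\le\exp\big(-\log^2n_j/C\big).$$

For large $n_0$, these probabilities sum to less than $1/2$.

Suppose that every phase contains its reset. During phase $j$, both counters are then bounded by the number of transitions in phases $j-2$, $j-1$ and $j$. This is at most $Cn_j^{\kappa+Aa'}=Cn_j^{AD}$, with $C$ independent of $T_0$. On the other hand, $T(\bar\theta_n)\ge T_0n_j^{AD}/2$ during phase $j$. If $T_0\ge2C$, the absorption probability is zero at every step.

Thus $\theta_n=\bar\theta_n\to\infty$ with probability at least $1/2$. This proves the necessity of (ii) when $b=1$.

### 6.3. A common construction for $b<1$

When $k_n$ is much larger than $\tau_n$, the chain reaches equilibrium in every block and cannot be trapped. We use instead the principle of Maxwell's demon. The parameter is $\theta=(y,r,z)\in\mathbb R^3$. The coordinate $z$ records information on the last state of a block. The kernel reads $z$ and biases the next update of $r$. The mean field converts this gain into growth of $y$.

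Let $a,D,D_f>0$, $1/2<b<1$, $0<\nu\le1$ and $q>1$, with

$$2b+\nu(2q-3)=1.\tag{10}$$

Let $\gamma_n=an^{-b}$, $\epsilon=D_f/5$, $K=e^{2qD}$ and $c=a/K$. Define

$$N(y)=2+e^{Dy},\qquad y_n=\frac\nu D\log n,\qquad N_n=N(y_n)=2+n^\nu,\qquad\bar k_n=\lceil Kn^{\nu q}\rceil .$$

For a constant $L>0$, put

$$m(\theta)=N(y)\big(2+\psi_1(LN(y)z)\big)\in[N(y),3N(y)].$$

Since $|\nabla m|\le CN^2$, the function $1/(1+m)$ has bounded gradient.

In both applications, $P_\theta$ depends only on $(y,z)$, and

$$f(\theta,x)=h(\theta)+\epsilon\,\big(0,g_1(x),g_2(x)\big),\qquad|g_i|\le1,\quad\pi_\theta g_i=0.$$

**The mean field.** Let $\Gamma>0$ be a constant, specified in each application, and let $\vartheta=D\Gamma/\nu$. With $t=e^{Dy/\nu}$, set

$$\beta(y)=\frac{\nu}{aD}(t+1)^b\log(1+1/t).$$

Then $\gamma_{n+1}\beta(y_n)=y_{n+1}-y_n$, and both $\beta$ and $\beta'$ tend to $0$ as $y\to+\infty$. Define

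$$h_1(\theta)=\big(\beta(y),-\vartheta\beta(y),-\epsilon z\big),\qquad\mathcal L(\theta)=(y+2r/\vartheta)^2+r^2+z^2 .$$

We have

$$\langle\nabla\mathcal L,h_1\rangle=-2\beta(y)\big(y+(\vartheta+2/\vartheta)r\big)-2\epsilon z^2 .$$

For $y^*$ large, this is negative, and $|h_1|\le3\epsilon$, on the set $\{y\ge y^*,|r|\le2,|z|\le2\}$.

Let $\varphi$ be a smooth cutoff supported in this set, with values in $[0,1]$ and bounded gradient, and equal to $1$ on $\mathcal T=\{y\ge y^*+1,|r|\le1,|z|\le1\}$. Take

$$h=\varphi h_1-(1-\varphi)\,\epsilon\theta/\sqrt{1+|\theta|^2}.$$

Then $|f|\le D_f$ and $h$ has bounded derivative. Since $\mathcal L$ is a positive definite quadratic form, (H3) and (H4) hold with $\hat\theta=0$.

**The free recursion.** Start from $\theta_{n_0}=(y_{n_0},0,0)$. We call *free recursion* the algorithm (1) with $h$ replaced by $h_1$ and $k_n=\bar k_n$. Its first coordinate is $y_n$, and

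$$r_{n+1}=r_n+\epsilon c_nS_{n+1}-\Gamma\log(1+1/n),\qquad S_{n+1}=\sum_{j=1}^{\bar k_n}g_1(Y^{n+1,j}).\tag{11}$$

Here $c_n=c\,n^{-b-\nu q}(1+O(n^{-\nu}))$ is deterministic.

In both applications, $\delta(P_\theta^J)\le1-1/C$ for some $J\le CN(y)$. Since $\bar k_n/N_n\asymp n^{\nu(q-1)}$, the coefficient $\delta(P_{\theta_n}^{\bar k_n})$ is *negligible*, by which we mean uniformly smaller than every power of $1/n$. We write $m_n=m(\theta_n)$.

**Lemma 4.** *Suppose that, with probability tending to $1$ as $n_0\to\infty$, the free recursion satisfies for all $n>n_0$*

$$|z_n|\le1,\qquad\big|\epsilon c_n\mathbf E_{n-1}S_{n+1}-\Gamma/n\big|\le Cn^{-11/10}.\tag{12}$$

*Then, for large $n_0$, there is a nondecreasing sequence $k_n\ge e^{qD|\theta_n|}$ for which algorithm (1) satisfies $|\theta_n|\to\infty$ with positive probability.*

*Proof.* For $n>n_0$, write

$$c_nS_{n+1}=c_n(S_{n+1}-\mathbf E_nS_{n+1})+c_n(\mathbf E_nS_{n+1}-\mathbf E_{n-1}S_{n+1})+c_n\mathbf E_{n-1}S_{n+1}.\tag{13}$$

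The first two terms form two sequences of martingale differences, bounded by $2\gamma_{n+1}$. By Doob's inequality, the suprema of their partial sums tend to $0$ in probability as $n_0\to\infty$. The increment of $r$ at time $n_0$ is $O(\gamma_{n_0})$. By (11) and (12), $\sup_n|r_n|\le1$ with probability tending to $1$.

So the free recursion stays in $\mathcal T$ with positive probability. In that case $|\theta_n|\le y_n+2$, and therefore $\bar k_n\ge e^{qD|\theta_n|}$. Now run (1) with $k_n=\max_{n_0\le i\le n}\max(\bar k_i,\lceil e^{qD|\theta_i|}\rceil)$. It coincides with the free recursion as long as the latter stays in $\mathcal T$, and $y_n\to\infty$. □

### 6.4. The exponent $2-b$

Take $\nu=1$ and $q=2-b$, so that (10) holds and $c_n=cn^{-2}(1+O(1/n))$. Take $L=1/(12\epsilon c)$.

**The chain.** A state is a pair $(\sigma,\omega)$. Here $\sigma=\pm1$, and $\omega$ is either $0$ or a pair of integers $(\ell,j)$ with $1\le j\le2\ell$. With $N=N(y)$, the transitions are as follows.

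- From $0$, $\omega$ goes to $(\ell,1)$ with probability $\psi_0(\ell/N)/N^2$, and otherwise stays at $0$. The total probability of leaving is at most $1/N\le1/2$.
- From $(\ell,j)$, $\omega$ is sent to $0$ with probability $\chi(\ell/N)$. Otherwise it goes to $(\ell,j+1)$, or to $0$ if $j=2\ell$.
- At each transition ending at $\omega=0$, the sign $\sigma$ is redrawn uniformly with probability $1/(1+m(\theta))$. At other transitions it is kept.

Under $\pi_\theta$, the sign is uniform and independent of $\omega$, and

$$\pi_\theta(\omega=0)=\frac1Q,\qquad\pi_\theta(\omega=(\ell,j))=\frac{\psi_0(\ell/N)}{N^2Q},\qquad Q=1+\sum_\ell\frac{2\ell\,\psi_0(\ell/N)}{N^2}.$$

The weights $\psi_0(\ell/N)/N^2$ have derivatives $O(N^{-2})$ in $y$, and they are carried by $O(N^2)$ states. Hence $P_\theta$ and $\pi_\theta$ have bounded derivatives in total variation.

From any state, $\omega$ reaches $0$ within $4N$ steps. With probability at least $1/C$, it then stays there until time $\lceil5N\rceil$ while $\sigma$ is redrawn at least once. So $P_\theta^{\lceil5N\rceil}(x,\{(1,0)\})\ge1/C$ for all $x$, which gives (9).

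Define the height $H$ by $H=0$ at $\omega=0$ and $H=\min(j,2\ell-j)$ at $\omega=(\ell,j)$. Since $\sum_j\min(j,2\ell-j)=\ell^2$, Riemann sums give

$$\pi_\theta H=H_0N+O(1),\qquad H_0=\frac{\int t^2\psi_0(t)\,dt}{1+2\int t\psi_0(t)\,dt}>0.$$

Let $g_1=\sigma\mathbf 1_{\omega=0}$. Let $g_2$ equal $0$ at $\omega=0$, $\sigma$ when $j\le\ell$, and $-\sigma$ when $j>\ell$. Put $U=\sigma H$.

**The coordinate $z$.** Start the free recursion from $X^{n_0}=(1,0)$. As $N_n$ increases, every $\ell$ visited in block $n$ is less than $N_n$, and no excursion is interrupted. Every transition $x\to x'$ which occurs therefore satisfies $g_2(x')=U(x')-U(x)$. Hence

$$z_{n+1}=(1-\epsilon\gamma_{n+1})z_n+\epsilon c_n\big(U(X^{n+1})-U(X^n)\big),\qquad|U(X^n)|\le N_{n-1}=n+1 .$$

Put $\tilde z_n=z_n-\epsilon c_{n-1}U(X^n)$. Then $\tilde z_{n_0}=0$ and

$$\tilde z_{n+1}=(1-\epsilon\gamma_{n+1})\tilde z_n+\epsilon\big[(1-\epsilon\gamma_{n+1})c_{n-1}-c_n\big]U(X^n).$$

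In particular, $\tilde z_{n+1}$ is $\mathcal F_n$-measurable.

Since $1/n=o(\gamma_n)$, the last term is at most $2\epsilon^2c\gamma_{n+1}/n$ in absolute value, for large $n_0$. If $|\tilde z_n|\le4\epsilon c/n$, then

$$|\tilde z_{n+1}|\le\frac{4\epsilon c}{n}\Big(1-\frac{\epsilon\gamma_{n+1}}2\Big)\le\frac{4\epsilon c}{n+1}.$$

By induction, $|\tilde z_n|\le4\epsilon c/n$ for all $n\ge n_0$, and so $N_n|z_n|\le6\epsilon c$. Thus $|z_n|\le1$, the argument of $\psi_1$ stays in its linear range, and

$$m_n=2N_n+LN_n^2z_n.$$

**The bias.** Let $p_0$ be the probability that the next value of $\omega$ is $0$. Then $P_\theta\sigma=\sigma\big(1-\frac{p_0}{1+m}\big)$ and $P_\theta g_1=\sigma p_0\frac m{1+m}$. Hence $P_\theta g_1=m(\sigma-P_\theta\sigma)$. Writing $\sigma_n$ for the sign of $X^n$, we get

$$\mathbf E_nS_{n+1}=m_n(\sigma_n-\mathbf E_n\sigma_{n+1}),$$

where $\mathbf E_n\sigma_{n+1}$ is negligible. Moreover,

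$$m_n\sigma_n=(2N_n+LN_n^2\tilde z_n)\,\sigma_n+\epsilon LN_n^2c_{n-1}H(X^n).$$

The coefficient of $\sigma_n$ is $\mathcal F_{n-1}$-measurable and $O(n)$. Given $\mathcal F_{n-1}$, the law of $X^n$ is negligibly close to $\pi_{\theta_{n-1}}$, and both laws are carried by $\{H\le N_{n-1}\}$. Therefore $\mathbf E_{n-1}S_{n+1}=H_0n/12+O(1)$.

Thus (12) holds, on every trajectory, with $\Gamma=\epsilon cH_0/12$, and Lemma 4 applies.

*End of the proof of Theorem 1.* If $b<1$ and $a'\le(2-b)D_\lambda$, take $D=D_\lambda$. The sequence given by Lemma 4 satisfies (KU), and the algorithm diverges with positive probability. □

*Proof of Theorem 2, part 2), for general $p$.* By increasing $q$ we may assume that $1<q<2-1/p$. Take $b=2-q\in(1/p,1)$, so that $\sum\gamma_n^p<\infty$. In the model above, $\zeta$ is constant and $k_n\ge e^{qD|\theta_n|}\ge\mu\tau_n^q$. Condition (K) follows from (2), since $k_n$ is nondecreasing. □

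### 6.5. Two states

It remains to prove the last sentence of Theorem 2. We may assume that $1<q<3/2$. Take $\nu=1/10$, $L=1$ and $b=\frac12+\frac{3-2q}{20}$. Then (10) holds and $1/2<b<0.55$.

Let $\Omega=\{-1,1\}$. The state $\sigma$ is redrawn uniformly with probability $1/(1+m(\theta))$ and kept otherwise. The kernels are symmetric, with bounded derivatives, and (9) holds. Let $g_1=g_2=\sigma$.

In the free recursion, with $\sigma_n=X^n$,

$$z_n=z_n'+\epsilon c_{n-1}S_n,\qquad z_n'=(1-\epsilon\gamma_n)z_{n-1}.$$

Since $P_\theta\sigma=\frac m{1+m}\sigma$, summing geometric series gives, up to negligible terms,

$$\mathbf E_nS_{n+1}=m_n\sigma_n,\qquad\mathbf E_{n-1}\sigma_n=0,\qquad\mathbf E_{n-1}[S_n\sigma_n]=1+m_{n-1}.$$

Expand $\psi_1(N_nz_n)$ to first order around $N_nz_n'$, using $|c_{n-1}S_n|\le\gamma_n$. This gives

$$\epsilon c_n\mathbf E_{n-1}S_{n+1}=\epsilon^2c_nc_{n-1}N_n^2\,\psi_1'(N_nz_n')\,(1+m_{n-1})+O(c_nN_n^3\gamma_n^2).\tag{14}$$

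The remainder is $O(n^{-13/10})$. By (10), $c_nc_{n-1}N_n^3=c^2n^{-1}(1+O(n^{-1/10}))$. In particular, (14) is always $O(1/n)$.

Now write

$$z_n=\epsilon\sum_{i=n_0}^{n-1}\Pi_{i,n}\,c_iS_{i+1},\qquad\Pi_{i,n}=\prod_{l=i+2}^n(1-\epsilon\gamma_l).$$

Since $1/n=o(\gamma_n)$, induction on $n$ gives

$$\sum_i\Pi_{i,n}^2\gamma_{i+1}^2\le Cn^{-b},\qquad\sum_i\Pi_{i,n}/i\le Cn^{b-1}.$$

The term $i=n_0$ of $z_n$ is thus $O(n^{-b/2})$. Decompose the other terms by (13). The third parts contribute $O(n^{b-1})$, by (14). Both of these bounds are $o(n^{-1/5})$. Azuma's inequality, applied to the two martingale sums, then yields

$$\mathbf P\big(|z_n|>n^{-1/5}\big)\le4\exp\big(-n^{b-2/5}/C\big).$$

Hence, with probability tending to $1$ as $n_0\to\infty$, we have $|z_n|\le n^{-1/5}$ for all $n\ge n_0$.

On this event, $\psi_1'(N_nz_n')=1$ and $1+m_{n-1}=2N_n(1+O(n^{-1/10}))$. So (14) gives (12) with $\Gamma=2\epsilon^2c^2$. Lemma 4 applies, and the conditions on $k_n$ are checked as in Section 6.4. □

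## 7. Remarks

### 7.1. Metastable states

For $\gamma_n=a/n$ and $a'=0$, Künsch's argument gives divergence when $aD_fD_\lambda>1$. Theorem 1 shows that the threshold over class (U) is $aD_fD_\lambda=1/2$. Ruling out a trap at one metastable state is therefore not sufficient. The sufficiency of $aD_fD_\lambda<1/2$ needs only the classical estimates, as used in [12, 3]; its necessity is the new part.

The threshold is discontinuous in $a'$. As $a'$ increases to $D_\lambda$, the critical gain tends to $1/(D_fD_\lambda)$. For $a'>D_\lambda$, every gain $a$ is allowed.

Our optimality statements concern classes of models. A particular Gibbs sampler may converge under weaker conditions.

### 7.2. More frequent decreases of $k_n$

In [13], any $c_l>0$ is allowed. For $0<c_l<1$, the proof in Section 5.6 still gives convergence in two cases:

- $a'>(2-b)D_\lambda$ and $b(1+c_l)>1$;
- $b=1$, $aD_f(2D_\lambda-a')<1$ and $aD_f(D_\lambda-a')<c_l/(1+c_l)$.

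We do not claim that these extra restrictions are necessary.

### 7.3. A regularity condition on $k_n$ is needed

Younes asks in [13, §6.2] whether the restriction on the decreases of $k_n$ is merely technical. It cannot be omitted if $k_n$ may depend on the current state.

Take $\Omega=\{-1,1\}$, a chain which changes sign with probability $1/4$, $f(\theta,x)=x-\theta$ and $\gamma_n=1/n$. Let $k_n=1$ if $X^n=1$ and $k_n=2$ otherwise. All hypotheses of Theorem 2, part 1), other than (K), hold with $\hat\theta=0$.

The chain $(X^n)$ has invariant probabilities $3/5$ at $1$ and $2/5$ at $-1$. The expected block means from these states are $1/2$ and $-3/8$. Since $\theta_n$ is the average of the first $n$ block means, it converges almost surely to $3/20\ne0$.

This example does not settle the case where $k_n$ is a function of $\theta_n$ alone.

## 8. Conclusion

For bounded updates with exponential loss of ergodicity, under (KU) and with gains $an^{-b}$, $1/2<b\le1$, Theorem 1 identifies exactly which parameters guarantee convergence, boundary cases included. Under the hypotheses of Theorem 2, the averaging time required by $p$-summable gains is the power $2-1/p$ of the mixing time. It thus ranges from nearly linear, for gains of order $1/n$, to the power $3/2$ for general square-summable gains.
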